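# How Many Removals Does Local Search Need under Nested Logit Choice?

Claude

*Autonomous unpublished manuscript*

We consider ADXOpt, Jagabathula's add–delete–exchange heuristic for assortment optimization. It controls its running time by allowing each product to be removed at most $b$ times. Jagabathula conjectured that it reaches a local optimum under the nested logit model with dissimilarity parameters at most one and the no-purchase option in its own nest. We settle this conjecture for two-level models. Without a cardinality constraint, it is true with $b=1$. With a cardinality constraint, it fails for every subexponential cap. For each dissimilarity parameter $\rho\in(0,1)$, we construct instances with $n$ products on which the uncapped heuristic, started from the empty set, makes $2^{\Omega(n)}$ moves. Every cap up to $2^{\Omega(n)}$ makes it stop short of a local optimum, with an $O(n^{-\rho})$ fraction of the uncapped revenue. The optimization problem itself is known to be efficiently solvable.

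*Key words:* assortment optimization, local search, nested logit, lower bounds

## 1. Introduction

A firm that chooses which products to offer may change its demand model more often than its optimization software. This makes local search attractive, since it only needs to evaluate the revenue of a given assortment.

Jagabathula (2016) studies such a method, ADXOpt, which greedily adds, deletes and exchanges products. To keep the number of moves polynomial, it permanently discards any product that has been removed $b$ times. Under the multinomial logit (MNL) model, a small cap costs nothing. With $n$ products and capacity $C$, Theorem 7 of that paper shows that $b=\min\{C,n-C+1\}$ yields a global optimum on nondegenerate instances.

The natural next model is the nested logit (NL) model with dissimilarity parameters at most one and a separate nest for the no-purchase option. The paper closes by conjecturing that ADXOpt converges to a local optimum under this model. The conjecture specifies neither the cap nor the capacity, and the answer turns out to depend on both. For two-level models we prove the following.

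1. **Without a cardinality constraint, one removal suffices.** ADXOpt with $b=1$ reaches a local optimum from any starting assortment within $2n$ moves.
2. **With a cardinality constraint, exponentially many removals can be necessary.** For every common dissimilarity parameter $\rho\in(0,1)$, there are instances on which ADXOpt, started from the empty set, needs $b=2^{\Omega(n)}$ to reach a local optimum.
3. **The cap can cost almost all the revenue.** On the same instances, the capped algorithm earns an $O(n^{-\rho})$ fraction of what the uncapped algorithm earns.

The MNL model is the case $\rho=1$. Its guarantee therefore extends to no smaller $\rho$, even if we ask only for local optimality and allow any polynomial cap.

## 2. Relevant literature

The removal cap, with an optimality guarantee for the MNL model, goes back to Farias et al. (2011). Jagabathula (2016) introduces ADXOpt and analyzes one special uncapacitated NL model with three nests. That paper notes that uncapped search may take exponentially many steps, but gives no instance.

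For the NL models considered here, Davis et al. (2014) solve the uncapacitated problem efficiently. Li and Rusmevichientong (2014) solve it with a model-specific greedy deletion rule. Feldman and Topaloglu (2015) give an efficient exact algorithm under a cardinality constraint across nests, which is the setting of our lower bound. Our positive result uses the decomposition by nests of Davis et al. (2014). Its treatment of exchanges follows the idea of Lemma 2 in Jagabathula (2016).

Exponentially long improving paths are classical in linear programming (Klee and Minty 1972, Jeroslow 1973) and local search (Schäffer and Yannakakis 1991). Recent examples use single-variable flips on sparse systems of valued constraints (Cohen et al. 2020, Kaznatcheev and Volgering 2026, Heimann et al. 2026). Those constructions link their gadgets through chosen terms of the objective. In our instances the objective is essentially a sum over disjoint nests, linked only by one cardinality constraint. We borrow two general ideas from this literature: simulating a binary counter, and using small gains to schedule other moves (Friedmann 2009). We know of no earlier superpolynomial lower bound for local search under the NL model.

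## 3. Model and local search algorithm

The products are partitioned into nests. Product $j$ has price $p_j>0$ and weight $v_j>0$. Nest $k$ has dissimilarity parameter $\rho_k\in(0,1]$, and the no-purchase option has weight $v_0>0$. For a subset $J$ of a nest, let $V(J)=\sum_{j\in J}v_j$ and $\bar p(J)=\sum_{j\in J}p_jv_j/V(J)$. If $S_k$ denotes the part of assortment $S$ in nest $k$, the expected revenue is

$$R(S)=\frac{\Pi(S)}{v_0+\sum_k V(S_k)^{\rho_k}},\qquad \Pi(S)=\sum_k V(S_k)^{\rho_k}\,\bar p(S_k).$$

Empty nests contribute zero. Throughout, "NL model" means this model, and $\beta=1-\rho$.

An assortment is feasible if $|S|\le C$. It is a *local optimum* if no feasible addition, deletion or exchange strictly increases $R$.

A product is *available* if it has been removed fewer than $b$ times. ADXOpt repeats the following step.

1. If $|S|<C$ and adding an available product increases $R$, make the best such addition.
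2. Otherwise, find the best move among all deletions and all exchanges that bring in an available product. Make it if it increases $R$, and stop if it does not.

We write $b=\infty$ for the uncapped algorithm. All results hold for every way of breaking ties.

## 4. Guarantees and limits for ADXOpt

We first state the two theorems and then describe the construction behind the second. Proofs are in the appendix.

### 4.1. Convergence without a cardinality constraint

**Theorem 1 (One removal suffices).** *Consider any NL model with $C=n$. For every starting assortment and every $b\ge1$, ADXOpt returns a local optimum. For $b=1$, it makes at most $2n$ moves.*

The proof does not require discarded products to remain useless throughout the run. It shows that they are useless when the algorithm stops.

### 4.2. An exponential lower bound with a cardinality constraint

**Theorem 2 (No subexponential cap suffices).** *Let $\rho\in(0,1)$ and let $m\ge1$ be an integer. There is a capacitated NL instance with $m\le n\le360m+435$ products, prices in $[\beta/2,2]$, and all dissimilarity parameters equal to $\rho$, with the following properties. Let $\hat S_b$ be the output of ADXOpt with cap $b$, started from the empty set.*

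*(a) For $b=\infty$, the algorithm makes at least $2^m$ moves.*

*(b) For every $1\le b\le2^m$, the assortment $\hat S_b$ is not a local optimum, and*

$$R(\hat S_b)\le\frac{75}{2^{1-\rho}-1}\;n^{-\rho}\,R(\hat S_\infty).$$

Both bounds are close to the worst possible. No run visits more than $2^n$ assortments, so the smallest cap that always ensures local optimality is $2^{\Theta(n)}$. Also, $R(S)\le\sum_{j\in S}R(\{j\})$, so the first move already earns a $1/n$ fraction of the optimum. The exponent in (b) approaches this limit as $\rho\to1$.

### 4.3. A counter driven by best improvements

We first define an abstract system of $M$ *registers*. Register $\nu$ has a level $\ell_\nu\in\{0,\dots,4\}$, a bit $\sigma_\nu$, and integer values $\phi_\nu(\ell,\sigma)$. A *configuration* consists of arbitrary bits and of levels that differ pairwise by at most one. Its *position* is $h=\sum_\nu\ell_\nu$. Given integer *tolls* $\theta_1,\dots,\theta_{4M}$, its value is

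$$\Phi=\sum_\nu\phi_\nu(\ell_\nu,\sigma_\nu)-\sum_{i=1}^h\theta_i.$$

There are four kinds of *moves* between configurations. An *advance* raises one level by one, and a *retreat* lowers one level by one. A *trade* does both, on different registers. A *flip* changes one bit.

Each register has a type that limits its flips. An *even* register may flip at levels 0, 2 and 4. An *odd* register may flip at levels 1 and 3. An *end* register may flip at levels 0 and 4. A *steepest ascent* always makes a move of largest positive gain.

Let $r=5m+6$ and $M=3r$. There are $r$ *data registers*: an even register $F$ and, for $0\le j\le m$, an even register $X_j$, odd registers $Y_j,Z_j$, and end registers $U_j,T_j$. There are also $2r$ end registers $A_1,\dots,A_r,B_1,\dots,B_r$, called *drivers*. We read the bits of $X,Y,Z,U,T$ as binary numbers, with bit $j$ worth $2^j$. In *rest pattern* $x$, we have $X=Y=Z=x$ and all other bits are zero.

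**Lemma 1 (Counter).** *There are values and tolls with the following property. Let $0\le x<2^m$, and let $k$ index the lowest zero bit of $x$. From rest pattern $x$ at position 0, every steepest ascent performs this cycle.*

1. *Left turn. First $F$ is set to 1, and then all drivers are set, $A_1$ last.*
2. *Forward sweep. The position rises to $4M$ through $4M$ advances. The only other moves are these flips:*
   - *at level 0, $X_k$ and all $U_j,T_j$ with $j<k$ are set;*
   - *at level 1, $Y_k$ and $Z_k$ are set;*
   - *at level 2, $F$ and all $X_j$ with $j<k$ are cleared;*
   - *at level 3, all $Y_j,Z_j$ with $j<k$ are cleared.*
3. *Right turn. All end registers are cleared, $A_1$ last.*
4. *Backward sweep. A sequence of $4M$ retreats leads to rest pattern $x+1$ at position 0.*

*Moreover, let the start configuration have position $4M$, with bit 1 exactly on the end registers. From it, every steepest ascent performs steps 3 and 4 and reaches rest pattern 0.*

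The drivers make motion profitable in the current direction. Each increment of the counter pays for one more round trip.

### 4.4. From the counter to an assortment problem

Each register becomes a nest with two chains of *small products*, $a_1,a_2,\dots$ and $a'_1,a'_2,\dots$. The point $(i,j)$ denotes the set $\{a_1,\dots,a_i,a'_1,\dots,a'_j\}$. Its level is $i+j-d$. Its bit is 1 if $i>j$ and 0 otherwise. We call it a *track point* if $P(i,j)=0$, with the following choices.

| Type | Chain length | $d$ | $P(i,j)$ | Bit-1 track points at levels $0,\dots,4$ |
|---|---|---|---|---|
| even | 5 | 3 | $((i-j)^2-1)((i-j)^2-4)$ | (2,1), (3,1), (3,2), (4,2), (4,3) |
| odd | 5 | 4 | $((i-j)^2-1)((i-j)^2-4)$ | (3,1), (3,2), (4,2), (4,3), (5,3) |
| end | 3 | 1 | $6i(3-i)j(3-j)$ | (1,0), (2,0), (3,0), (3,1), (3,2) |

The bit-0 points at these levels are the mirror images. One further nest, the *reservoir*, has a single chain of $4M+1$ small products.

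We encode a configuration by its track points together with the first $4M-h$ reservoir products. Every encoded configuration has $L=\sum_\nu(d_\nu+4)$ products. The table shows that two encoded configurations differ by one exchange exactly when they differ by one move.

Below, $S_\nu$ and $S_{\rm res}$ are the small products of $S$ in the respective nests, and $c(\cdot)$ and $u(\cdot)$ denote sums of coefficients.

**Lemma 2 (Quadratic encoding).** *Fix $K\ge1$. For all large $\lambda$, there are coefficients $c_j$ and $u_j=\pm\lambda+O(1/\lambda)$ such that*

$$Q(S)=\sum_\nu\Big[c(S_\nu)+u(S_\nu)^2-4\lambda^2|S_\nu|^2\Big]+c(S_{\rm res})+(36K-24)\lambda^2|S_{\rm res}|^2$$

*has the following properties.*

*(a) On encoded configurations, $Q-\Phi$ is within $1/8$ of a constant.*

*(b) From an encoded configuration, every exchange that is not a move lowers $Q$ by at least $1/2$, with one exception. At position 0 with $Z_m=1$, the exchange that takes $Z_m$ to $(2,1)$ and adds the last reservoir product is improving. It beats every other exchange by at least $1/2$.*

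*(c) Any $L$ additions from the empty set, each within $1/2$ of the best change in $Q$, end at the start configuration.*

To obtain an NL instance, we give each nest a heavy *anchor* product. The function $Q$ is then the second-order term of the revenue. We also put *large products* in the reservoir. They carry almost all the attainable revenue, but become attractive only when the counter has finished.

## 5. Summary and discussion

**Summary.** Under the NL model, the cap that ADXOpt needs for local optimality is 1 without a cardinality constraint and $2^{\Theta(n)}$ in the worst case with one. In the latter setting, a polynomial cap can lose a polynomial factor in revenue.

**Future work.** Our instances have finely tuned parameters and a very large no-purchase weight, so they do not conflict with good performance on random instances. Whether a polynomial cap suffices after random perturbation of the parameters remains open. The same question is open for a fixed number of nests.

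# Appendix

## A. Proofs for Section 4.1

*Proof of Theorem 1.* For a subset $J$ of a nest, suppress the nest index and define

$$f(J,z)=V(J)^\rho(\bar p(J)-z)=V(J)^{-\beta}\sum_{j\in J}v_j(p_j-z),\qquad f(\emptyset,z)=0.$$

The difference $R(S)-z$ has the sign of $\sum_kf(S_k,z)-v_0z$. Hence $R(S')-R(S)$ has the sign of $\sum_k[f(S'_k,z)-f(S_k,z)]$, both for $z=R(S)$ and for $z=R(S')$.

Say that $(J,z)$ *rejects* $j\notin J$ if $f(J+j,z)\le f(J,z)$. For nonempty $J$, this is equivalent to

$$v_j(p_j-z)\le f(J,z)\big[(V(J)+v_j)^\beta-V(J)^\beta\big].\tag{1}$$

We use five facts.

**(F1)** The difference $f(J+j,z)-f(J,z)$ is strictly decreasing in $z$, since $V(J+j)^\rho>V(J)^\rho$.

**(F2)** If $f(J,z)\ge0$ and $p_j\le z$, then $(J,z)$ rejects $j$. This follows from (1), or directly if $J=\emptyset$.

**(F3)** If $f(J-i,z)>f(J,z)\ge0$, then $\bar p(J-i)>\bar p(J)>p_i$, and $(J-i,z)$ rejects both $i$ and everything that $(J,z)$ rejects. Indeed, $J-i$ is nonempty, and $f$ rises while $V$ falls, so $\bar p$ rises. Both factors on the right of (1) weakly increase.

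**(F4)** Suppose $c=f(J,z)\ge0$, the pair $(J,z)$ rejects $j$, and $f(J-i+j,z)>c$. Then $f(J-i,z)>c$. To see this, put $g(I)=\sum_{l\in I}v_l(p_l-z)-cV(I)^\beta$, with $0^0=1$. Concavity of $V^\beta$ gives

$$g(J-i)\ge g(J-i+j)+g(J)-g(J+j)>0.$$

Since $g(\emptyset)\le0$, the set $J-i$ is nonempty, and the claim follows.

**(F5)** If $p_j>z$, then $f(J+j,z)\ge\min\{f(J,z),0\}$. The sum in the definition of $f$ increases, and if it remains negative, it is divided by a number that is no smaller.

*Exchanges occur only within a nest with $f<0$.* Suppose ADXOpt moves from $S$ to $S'=S-i+l$, with $z=R(S)<z'=R(S')$. Additions have priority, so $l$ is rejected by its nest in $S$ at $z$. It is also rejected by its nest in $S-i$ if $i$ lies in another nest. By (F4) and (F3), the same holds if $i$ and $l$ share a nest with $f\ge0$. In either case, (F1) gives $R(S-i)>R(S')$, which contradicts the choice of move.

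*A nest with $f<0$ never loses a product with $p_j>z$.* Let $J$ be its current subset. If deleting $j$ were improving, (F5) applied to $J-j$ would give $f(J,z)>f(J,z)$. If exchanging $j$ for an available $l$ were improving, (F5) applied to $J-j+l$ would show that adding $l$ is improving. That addition would have priority.

*The output is a local optimum.* Let $\hat z$ be the final revenue. In a nest with $f<0$, deleting the cheapest product increases $f$. So every nest ends with $f\ge0$. Available products are rejected by the stopping rule, and products with $p_j\le\hat z$ are rejected by (F2).

Now let $j$ be unavailable with $p_j>\hat z$. Revenue never exceeded $\hat z$, so the last removal of $j$ was a deletion from a nest with $f\ge0$. By (F1) and (F3), the following holds just after that deletion: the nest has $\bar p>p_j$, and it rejects $j$ and all its available unoffered products.

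While this property holds, the nest has $f>0$ and can change only by deletions. Deletions preserve the property by (F3), and increases in $z$ preserve it by (F1). So $j$ is rejected at the end.

Thus no addition or deletion improves the output. No exchange across nests improves it, because the two changes in $f$ add. No exchange within a nest improves it, by (F4). Finally, for $b=1$, each product is added at most once and removed at most once. □

## B. Proofs for Section 4.3

*Proof of Lemma 1.* Put

$$s_j=2(m-j)+4,\quad \eta=2m+6,\quad D=6\eta,\quad w_j=24r\,2^j,\quad H=4w_m.$$

The values are

$$\phi_\nu(\ell,\sigma)=D\Big[\sigma y_\nu+\sum_{t=1}^{\ell}N_\nu(t,\sigma)\Big]+\sigma e_\nu(\ell)+\ell s_\nu.\tag{2}$$

Here $y_\nu=w_j$ for $\nu=Y_j$, and $s_\nu=s_j$ for $\nu\in\{Z_j,T_j\}$. Both are zero otherwise.

We call $\phi_\nu(t,\sigma)-\phi_\nu(t-1,\sigma)$ the *bid* of $\nu$ in *round* $t$, and $N_\nu(t,\sigma)$ its *nominal bid*. An advance gains its bid minus a toll, and a retreat gains a toll minus its bid. A trade gains the difference of two bids in the same round.

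The nominal bids are listed below. A pair gives the entries for bits 0 and 1, and a single entry applies to both bits.

| Register | Round 1 | Round 2 | Round 3 | Round 4 |
|---|---|---|---|---|
| $X_j$ | $(0,w_j)$ | $(w_j,0)$ | $(0,w_j)$ | $(w_j,0)$ |
| $Y_j$ | $(w_j,0)$ | $(0,w_j)$ | $(w_j,0)$ | $(0,w_j)$ |
| $U_j$ | $(2w_j,w_j)$ | $0$ | $(0,w_j)$ | $0$ |
| $Z_j$ | $H$ | $0$ | $0$ | $0$ |
| $T_j$ | $0$ | $H$ | $H$ | $H$ |
| $F$ | $2H$ | $0$ | $0$ | $-H$ |
| $A_i$ | $(o-2,o+2)$ | $(o-2,o-14)$ | $(o-2,o+2)$ | $(o-2,o+2)$ |
| $B_i$ | $(24i,24i-22)$ | $(o-16,o+2)$ | $(0,2)$ | $(0,2)$ |

In round $t$, the symbol $o$ stands for $o_{t,i}$. The list $o_{t,1},\dots,o_{t,r}$ consists of the bit-0 nominal bids of the data registers, with $F$ first. For $t=1$ only, we replace one entry $0$ in this list by $w_0$.

The remaining terms of (2) are as follows.

| Register | $e(0)$ | $e(1)$ | $e(2)$ | $e(3)$ | $e(4)$ |
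|---|---|---|---|---|---|
| $X_j$ | $s_j+1$ | 0 | $1-s_j$ | 0 | 0 |
| $Y_j$ | 0 | $s_j+1$ | 0 | $1-s_j$ | 0 |
| $Z_j$ | $2\eta$ | $s_j+1$ | 0 | $1-s_j$ | 0 |
| $U_j,T_j$ | $s_j-1$ | 0 | $-\eta$ | $-2\eta$ | $-3\eta$ |
| $F$ | $\eta+2$ | 0 | $-\eta$ | 0 | 0 |
| $A_1$ | $\eta$ | 0 | 0 | 0 | $-1$ |
| other drivers | $\eta+1$ | 0 | 0 | 0 | $-2$ |

Every bid is within $2\eta$ of $D$ times its nominal bid. In particular, a larger nominal bid means a larger bid.

At any level where a register may flip, the bracket in (2) does not depend on $\sigma$. For the drivers, this is because $4-12+4+4=0$ and $-22+18+2+2=0$. Thus setting a bit gains $e(\ell)$, clearing it gains $-e(\ell)$, and no flip gains more than $3\eta$.

Define the *forward pattern* of round $t$ as the bits obtained after the left turn and the flips that Lemma 1 lists at levels $0,\dots,t-1$. All drivers equal 1, and $U=T=2^k-1$. The pairs $(X,Y)$ in the four rounds are

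$$(x+2^k,\,x),\quad(x+2^k,\,x+2^k),\quad(x+1,\,x+2^k),\quad(x+1,\,x+1).$$

**Claim 1.** *In each round, the multiset of nominal bids is the same for all rest patterns. Adding 2 to each of its elements gives the multiset for any forward pattern of that round.*

*Proof.* Whenever $X_j=Y_j$, these two registers contribute $\{0,w_j\}$. This proves the first statement.

We next show that the data registers contribute exactly the list $(o_{t,i})_i$ in a forward pattern. This is immediate in rounds 2 and 4. In round 3, the registers $X_j,Y_j,U_j$ contribute $\{0,0,w_j\}$ for every $j$, as they do at rest.

In round 1, register $X_k$ replaces a $0$ by $w_k$. Registers $U_0,\dots,U_{k-1}$ replace $w_1,\dots,w_k$ by $w_0,\dots,w_{k-1}$. The net change from rest replaces $0$ by $w_0$, as required.

Now group $o=o_{t,i}$ with $A_i$ and $B_i$. In round 2, the group contributes $\{o,o-2,o-16\}$ at rest and $\{o+2,o,o-14\}$ going forward. In rounds 3 and 4, it contributes $\{o,o-2,0\}$ and $\{o+2,o,2\}$.

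In round 1 at rest, interchange the extra data entry $0$ with the entry $24r=w_0$ of $B_r$. The whole multiset is then the union of the triples $\{o,o-2,24i-24\}$. Going forward, it is the union of the triples $\{o+2,o,24i-22\}$. □

*Tolls.* Let $N_{t,1}\ge\dots\ge N_{t,M}$ be the forward nominal bids in round $t$. Set

$$\theta_{(t-1)M+i}=D(N_{t,i}-1),$$

with one exception in each round. For the first $i$ with $N_{t,i}=H$, the toll is $DH$. We call the position just before this toll the *checkpoint*.

Whatever the bits, registers other than $A_1$ and $F$ have nominal bids at most $H+2$ in round 1 and at least $-2$ in round 4. Therefore

$$\theta_1=D(2H+1),\quad\theta_2=D(2H-1),\quad\theta_{4M-1}=D(1-H),\quad\theta_{4M}=-D(H+1).\tag{3}$$

*Left turn.* At position 0, only advances and flips are possible. While $A_1=0$, every advance loses, by (3). Setting $F$, another driver, or $A_1$ gains $\eta+2$, $\eta+1$, or $\eta$, respectively. Every other flip gains at most $s_0+1<\eta$. This gives step 1.

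*Forward sweep.* We show inductively that, in each round, registers advance in decreasing order of their bids and do not flip after advancing in that round. As long as this holds, no trade gains. The best retreat undoes the latest advance, so it loses.

The nominal bids that are at least $H$ do not depend on the data bits. So before the checkpoint, the best advance gains at least $D-2\eta=4\eta$ and beats every flip. At least one driver advances before the checkpoint. The only data register that does so is $F$, in round 1.

At the checkpoint, the highest remaining nominal bids belong to the $Z_j$ in round 1 and to the $T_j$ in later rounds. Such a register bids $DH+s_j$ if its bit is 0, and less than $DH$ otherwise. Both $Z=x$ and $T=2^k-1$ have lowest zero bit $k$. Hence the best advance gains exactly $s_k$. These registers cannot flip at their current level, so this gain stays fixed.

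The ascent therefore first makes all flips that gain more than $s_k$. Observe that

$$s_j+1>s_k\iff j\le k,\qquad s_j-1>s_k\iff j<k,\qquad 2<s_k<\eta,$$

and that no flip gains exactly $s_k$. By the second table, the flips made are precisely those listed for level $t-1$. In particular, drivers that have already reached level 4 do not flip.

The bits now form the forward pattern of round $t$, and the checkpoint advance follows. By Claim 1, each later best advance in the round gains at least $4\eta$. This gives step 2.

*Right turn.* At position $4M$, only retreats and flips are possible. While $A_1=1$, every retreat loses, by (3). Clearing $U_j$ or $T_j$ gains $3\eta$. Clearing a driver gains 2, except for $A_1$, which gains 1. No other flip gains. This gives step 3, also from the start configuration.

*Backward sweep.* The bits now form a rest pattern. Suppose the registers at the higher level are those with the highest bids in that round. By Claim 1, the best retreat gains at least $4\eta$ and every advance loses. No trade gains, and no flip gains more than $3\eta$. So a lowest bidder at the higher level retreats, which preserves the supposition. This gives step 4. □

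## C. Proofs for Sections 4.2 and 4.4

*Proof of Lemma 2.* We first extend $\phi_\nu$ to all track points. Above level 4, use the value 0. Below level 0, use $-\Omega$ for bit 0 and $-2\Omega$ for bit 1, except that the point $(2,1)$ of $Z_m$ has value $+\Omega$. Here $\Omega>2\max|\Phi|+\max|\phi_\nu|+2$, with the maxima taken before the extension.

*Interpolation.* Let $\mathcal E$ be the space of grid functions of the form

$$\alpha(i)+j\mu(i)+\alpha'(j)+i\mu'(j).\tag{4}$$

Any values on the track points extend to a member of $\mathcal E$.

For even and odd registers, set the coefficients with index 0 to zero and process $i=1,\dots,5$ in order. Choose $\alpha(i),\mu(i)$ to match the at most two points $(i,i-1)$ and $(i,i-2)$. Choose $\alpha'(i),\mu'(i)$ to match their mirror images.

For end registers, set $\alpha'(j)=\mu'(j)=0$ for $j\in\{0,3\}$, and choose $\alpha(i),\mu(i)$ to match $(i,0)$ and $(i,3)$. Then, for $j=1,2$, choose $\alpha'(j),\mu'(j)$ to match $(0,j)$ and $(3,j)$.

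Call the extension $\tilde\phi_\nu$. With $\ell=i+j-d$, the polynomial $\ell^4-P$ has degree at most four and no $i^2j^2$ term. So it also lies in $\mathcal E$. Let $\Gamma$ be large, as specified below, and write $\tilde\phi_\nu+\Gamma(\ell^4-P)$ in the form (4). After moving linear terms into $\alpha$ and $\alpha'$, we may assume $\mu(0)=\mu'(0)=0$.

*Register coefficients.* From now on, $O(\cdot)$ refers to $\lambda\to\infty$. Put

$$u(a_i)=\lambda-\frac{\mu(i)-\mu(i-1)}{2\lambda},\qquad u(a'_j)=-\lambda+\frac{\mu'(j)-\mu'(j-1)}{2\lambda}.$$

Define $c$ on the first chain by

$$c(\{a_1,\dots,a_i\})=-2\lambda^2i^2+10\lambda^2di+\alpha(i)-\alpha(0)+i\mu(i),$$

and symmetrically on the second. At the point $(i,j)$,

$$u(S_\nu)^2=\lambda^2(i-j)^2-(i-j)(\mu(i)-\mu'(j))+O(\lambda^{-2}).$$

So, up to an additive constant, the register contributes

$$\Psi(\ell)-\Gamma P(i,j)+\tilde\phi_\nu(i,j)+O(\lambda^{-2}),\qquad\text{where }\Psi(\ell)=-5\lambda^2\ell^2+\Gamma\ell^4.\tag{5}$$

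Along each chain, consecutive coefficients $c$ fall by $4\lambda^2+O(1)$. Thus a set that does not consist of prefixes is worse, by at least $4\lambda^2-O(1)$, than the prefixes of the same sizes.

*Reservoir coefficients.* Call levels *balanced* if they differ pairwise by at most one. Let $\Lambda(h)$ be the value of $\sum_\nu\Psi(\ell_\nu)$ at balanced levels with sum $h$. The second differences of $\Psi$ are $-10\lambda^2+O(1)$ on the range of possible levels. So unbalanced levels with sum $h$ give at most $\Lambda(h)-10\lambda^2+O(1)$.

Choose $c$ on the reservoir so that, for $-1\le h\le4M$, its first $4M-h$ products contribute

$$\text{constant}-\Lambda(h)-\sum_{i=1}^h\theta_i,\tag{6}$$

where the sum is empty for $h\le0$. The second differences of (6) are at most $10\lambda^2+O(1)$. Those of the reservoir's quadratic term are at least $24\lambda^2$. Hence consecutive coefficients fall by at least $14\lambda^2-O(1)$, and non-prefix sets are again heavily penalized.

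*Parts (a) and (b).* Adding (5) and (6) proves (a). Now consider any set of $L$ small products. If it has $4M-h$ reservoir products, its levels sum to $h$.

If it consists of prefixes and has balanced levels, the $\Psi$ terms cancel against $\Lambda(h)$. Since $P\ge1$ off the tracks, we can fix $\Gamma$, independently of $\lambda$, so that every such set with an off-track register is worse than every encoded configuration by at least 1. For large $\lambda$, the same is true of all non-prefix sets and all unbalanced sets.

The only other sets that do not encode configurations have $h=-1$. An exchange reaches one only from position 0, by lowering one register to a track point at level $-1$. The choice of $\Omega$ now gives (b).

*Part (c).* We maintain the following invariant. The reservoir is empty, and each register is either empty or at a track point of level at most 4 with its starting bit.

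In a register below level 4, the best addition preserves the invariant and wins by more than $1/2$. For a nonempty register, this follows from the penalties above. For an empty even or odd register, it follows from $-\Omega>-2\Omega$. For an empty end register, it follows from $e(0)\ge3$.

Suppose some register is below level 4. If it is at level 3, its best addition changes $Q$ by at least $\Psi(4)-\Psi(3)+\theta_{4M}+4\eta-o(1)$, by (3). At lower levels, the change is larger by order $\lambda^2$.

A reservoir addition changes $Q$ by at most $\Psi(4)-\Psi(3)+\theta_{4M}$. An addition to a register at level 4 is worse by order $\lambda^2$. So the invariant persists until every register is at level 4. □

*Proof of Theorem 2.* We define the instance, show that ADXOpt simulates the counter, and then analyze the uncapped and capped runs.

*The instance.* Let $C=M+1+L$, so that $6M+1\le C\le9M+1$. Put $p^*=2^\beta-1\in(\beta/2,1)$. For $a\in\{0,1\}$, define

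$$\psi_a(y)=(a+p^*y)(a+y)^{-\beta},\qquad\psi_0(0)=0.$$

Both functions increase strictly for $y\ge1$. This is clear for $\psi_0$. The derivative of $\psi_1$ has the sign of the increasing function $p^*-\beta+\rho p^*y$. It vanishes somewhere in $(0,1)$, because $\psi_1(0)=\psi_1(1)=1$.

Choose $K\ge M$ so large that

$$K[\psi_a(y+1)-\psi_a(y)]\ge2\qquad(a\in\{0,1\},\ y=1,\dots,C)\tag{7}$$

and

$$\zeta:=6K\beta(2^{-\beta}-\tfrac12)-2\rho(1-2^{-\beta})>0.$$

Take a large $\lambda$ and coefficients from Lemma 2. Then let $\varepsilon>0$ be small; all asymptotics below refer to $\varepsilon\to0$. For each small product, put

$$g_j=2\lambda\rho\,\varepsilon+\tfrac12\beta\rho\,\varepsilon^2c_j.$$

The products are as follows.

- Every nest has an anchor of weight 1 and price 1.
- A small register product has $v_j=\varepsilon(u_j+2\lambda)$ and $p_j=\beta+g_j/v_j$.
- A small reservoir product has $v_j=6\lambda\varepsilon$ and $p_j=\beta+g_j/(Kv_j)$.
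- The reservoir also has $C$ large products of weight 1 and price $p^*+\delta\varepsilon$, where $K2^{-\beta}\delta=2\lambda\rho-\lambda\zeta(4M+\frac12)$.

After fixing the prices, multiply all reservoir weights by $K^{1/\rho}$. This multiplies the reservoir's term in $\Pi$ by $K$. Finally, take $v_0$ so large that $|v_0R(S)-\Pi(S)|\le\varepsilon^3$ for all $S$.

All weights are positive, and all prices lie in $[\beta/2,2]$. The number of products satisfies $M\le n\le11M+(4M+2)+C\le24M+3=360m+435$.

*Simulation.* We use the expansion

$$(1+\beta v+g)(1+v)^{-\beta}=1+g-\beta gv+\tfrac12\beta\rho v^2+O\big((|v|+|g|)^3\big).$$

For an assortment with all anchors, no large product, and $s$ small products, it gives

$$\Pi(S)=K+M+2\lambda\rho\,\varepsilon s+\tfrac12\beta\rho\,\varepsilon^2Q(S)+O(\varepsilon^3).\tag{8}$$

A first-order expansion shows that adding one large product to such an assortment changes $\Pi$ by

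$$2\lambda\rho\,\varepsilon+\lambda\zeta\varepsilon\big(|S_{\rm res}|-4M-\tfrac12\big)+O(\varepsilon^2).\tag{9}$$

For an arbitrary assortment with $a$ reservoir anchors and $y$ large products,

$$\Pi(S)=K\psi_a(y)+\#\{\text{register anchors in }S\}+o(1).\tag{10}$$

By (10), ADXOpt first adds the reservoir anchor and then all other anchors. By (8), (9) and Lemma 2(c), it then adds $L$ small products and reaches the start configuration. The capacity is now full.

At an encoded configuration, deleting a small product loses by (8), and any move that removes an anchor loses by (10). Exchanging a small product for a large one loses by (9), since $|S_{\rm res}|\le4M$. The gains in $\Phi$ are integers. So by (8) and Lemma 2, apart from the exception in Lemma 2(b), ADXOpt behaves as follows. It makes only moves of nonnegative gain in $\Phi$, and it makes a best available move whenever that move has positive gain.

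*The uncapped run.* By Lemma 1, the algorithm performs $2^m$ cycles. This proves (a).

It then stands at position 0 with $Z_m=1$ and makes the exceptional exchange, after which $|S_{\rm res}|=4M+1$. By (9), its next move exchanges a small register product for a large product. By (7) and (10), exchanging another small product for a large one would gain at least $2-o(1)$ in $\Pi$. Hence the final assortment has $\Pi\ge K+M+2-o(1)$, which forces $y\ge2$.

That assortment is a local optimum. By (7) and (10), it has size $C$ and contains no register product, since otherwise a large product could be added or exchanged in profitably. Thus $y\ge C-(4M+2)\ge M$, and

$$\Pi(\hat S_\infty)\ge Kp^*M^\rho-o(1).\tag{11}$$

*Counting additions.* From an empty start, the cap forbids exactly the $(b+1)$st addition of each product. Until rest pattern 0 is reached at position 0, each product is added at most once.

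In one cycle, each reservoir product is added at most once. A register product can be added twice only if a flip removes it between the two additions. The possible flips are these.

- A flip at level 0 precedes all other additions to its register, and a flip at level 4 follows them all.
- The flip $(2,3)\to(3,2)$ at level 1 removes a product present since the cycle began.
- The flip $(4,3)\to(3,4)$ at level 3 removes a product that does not return in that cycle.
- A flip at level 2 lies on the path $(2,1),(3,1),(3,2),(2,3),(2,4),(3,4)$. Only $a_3$ is added twice, in rounds 1 and 4.

Register $F$ flips at level 2 in every cycle, and no other register does so in the first cycle. So by the end of cycle $\tau\ge1$, product $a_3$ of $F$ has been added $2\tau+1$ times. Every other product has been added at most $2\tau$ times.

*The capped run.* Let $1\le b\le2^m$ and $\tau=\lfloor b/2\rfloor$. If $b$ is odd, the cap forbids none of the moves leading to rest pattern $\tau$ at position 0.

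If $b$ is even, it forbids just one: the advance of $F$ that ends the forward sweep of cycle $\tau$. The right turn then takes place at position $4M-1$, where $F$ alone is at level 3. Indeed, all advances and trades there need the forbidden product, and by (3) all retreats lose until $A_1$ is cleared. Next $A_1$ retreats, which gives the configuration normally reached after two retreats. The backward sweep then continues as usual.

In either case, the algorithm reaches rest pattern $\tau$ at position 0, with $Z_m=0$ and with product $a_3$ of $F$ unavailable.

Register $F$ is now at $(1,2)$. Its products $a_2$ and $a'_3$ have each been added $\tau+1$ times, so both or neither are available. If neither is, $F$ cannot move. If both are, the next move flips $F$ to $(2,1)$. From there, flipping back loses and advancing needs $a_3$. So $F$ never leaves level 0.

By (3), an advance at position 0 or 1 by any register other than $A_1$ and $F$ loses. So does a trade that replaces $A_1$ by such a register. Therefore every register except $A_1$ stays at level 0. In particular, $Z_m$ cannot flip, and the exceptional exchange never arises.

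Every such configuration has an improving move when the cap is ignored:

- If $A_1$ is at level 0 with bit 0, flipping it gains $\eta$.
- If $A_1$ is at level 0 with bit 1, advancing it gains at least $4\eta$.
- If $A_1$ is at level 1, advancing $F$ gains at least $4\eta$.

Hence $\hat S_b$ is not a local optimum. By (8), $\Pi(\hat S_b)\le2K+o(1)$. Together with (11) and $n\le25M$, this gives

$$\frac{R(\hat S_b)}{R(\hat S_\infty)}\le\frac{3}{p^*M^\rho}\le\frac{75}{2^{1-\rho}-1}\,n^{-\rho}.$$

This proves (b). □
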